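# Maximum Persistency without Relaxation: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly improving substitution certifies that some labels of a graphical model occur in no optimal labeling. For a given test labeling, Shekhovtsov, Swoboda and Savchynskyy find the largest such substitution that passes a linear programming test, by solving a sequence of relaxed inference problems. We determine what it costs to find the true maximum, for every finite set of pairwise interactions. For an explicit class of submodular interactions the relaxation loses nothing. For all other submodular interactions the problem is coNP-complete, although inference itself is polynomial. For all remaining interactions, including the three-label Potts model, it is $\mathrm{P}^{\mathrm{NP}}$-complete under randomized reductions, even if the costs are polynomially bounded and all optimal labelings are given. Hence even an exact inference solver must be called polynomially many times in sequence, unless adaptive NP queries can in general be parallelized.

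## 1 Introduction

MAP inference in a pairwise graphical model asks for a labeling $x$ that minimizes the energy

$$E_f(x)=\sum_{v\in\mathcal V}f_v(x_v)+\sum_{uv\in\mathcal E}f_{uv}(x_u,x_v).\tag{1}$$

Persistency methods shrink this NP-hard problem by deleting labels that no minimizer uses. Shekhovtsov, Swoboda and Savchynskyy [1] fix a *test labeling* $y$. They look for a set of labels whose replacement by $y$ lowers the energy of every labeling that contains one of them. Their algorithm starts from all labels and prunes, solving one inference problem per iteration. With exact inference it finds the largest such set. With a linear programming (LP) relaxation it runs in polynomial time and finds the largest set that passes a sufficient test.

This raises two questions. When does the relaxation lose nothing? And when it does lose, is a long sequence of inference problems needed to reach the true maximum?

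One might expect a single problem to suffice, since pruning is monotone and the relaxed maximum is the solution of one linear program [2]. We show that exact pruning can nevertheless express negation. It can then simulate any polynomial-time computation with an NP oracle.

### 1.1 Related Work

**Autarkies** of quadratic pseudo-Boolean functions [4] are the two-label case of improving substitutions. Roof duality [6] finds some of them in polynomial time. Verifying a given autarky or substitution is NP-hard [2, 5]. To our knowledge, no stronger lower bound was known for the unrelaxed problem with a given test labeling.

**Maximum persistency** was introduced in [2]. That work gives the single LP and proves NP-hardness of several relaxed variants in which the test labeling is free. Iterative pruning was developed in [3] and [1]. The algorithm of [1] applies to any relaxation, including the exact one, so the upper bound $\mathrm{P}^{\mathrm{NP}}$ is implicit there.

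**Autarkies of CNF formulas** are the closest setting in which oracle calls have been counted. There too the natural pruning algorithm makes linearly many calls. However, as Kullmann and Marques-Silva [7] explain, one round of parallel calls suffices, and so do logarithmically many adaptive calls.

**Classifications by interaction type** are known for inference itself. With arbitrary unary terms, it is polynomial if the interactions are submodular for some order of the labels, and NP-hard otherwise [8]. We use a version of the graph of label pairs from that work.

### 1.2 Contribution

We classify exact maximum persistency for all finite sets of pairwise interactions (Theorem 2.3). Assuming $\mathrm P\ne\mathrm{NP}$, this also identifies exactly the interactions on which the polynomial algorithm of [1] always finds the true maximum.

The main construction is an energy in which pruning recovers the unique solution of a satisfiability instance and then stops. It uses the standard idea of polynomial fingerprints (cf. [11]). Uniqueness comes from the Valiant–Vazirani lemma [10], which is the only source of randomness.

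## 2 Work Overview

This section defines the problem, states the classification and gives a guide to its proof.

### 2.1 Notation

Let $\Gamma$ be a finite set of integer-valued functions of two labels from a fixed finite label set. Since edges are directed, we may assume that $\Gamma$ is closed under transposition. A *$\Gamma$-model* is an energy (1) with arbitrary integer unary terms and with $f_{uv}=\lambda_{uv}\theta_{uv}$, where $\theta_{uv}\in\Gamma$ and $\lambda_{uv}\ge0$ is an integer. Our upper bounds hold for costs written in binary, and our lower bounds hold for costs written in unary.

### 2.2 Exact Maximum Persistency

We follow the definitions of [1]. A substitution $p\in\mathcal P^{2,y}$ is given by sets $\mathcal Y_v\not\ni y_v$. It replaces each label in $\mathcal Y_v$ by $y_v$. These labels are *eliminated*, and the others are *kept*. We write $q\le p$ if $p$ eliminates every label that $q$ does. Put

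$$D_p(x)=E_f(x)-E_f(p(x)).$$

This is again a pairwise energy, so it extends linearly to the local polytope $\Lambda$ of consistent node and edge marginals.

**Definition 2.1.** The substitution $p$ is *strictly improving* if $D_p(x)>0$ whenever $p(x)\neq x$. It is *strictly relaxed-improving* if $D_p(\mu)>0$ for every $\mu\in\Lambda$ with positive mass on an eliminated label.

The strictly improving substitutions in $\mathcal P^{2,y}$ have a maximum $p^*$ (see §3). The problem $\mathrm{Elim}(\Gamma)$ is to decide, given a $\Gamma$-model, a test labeling and a label of a node, whether $p^*$ eliminates that label.

### 2.3 Classes of Interactions

A *move* $ab$ is an ordered pair of distinct labels. The mixed difference of $\theta\in\Gamma$ is

$$\Delta_\theta(ab,a'b')=\theta(b,b')-\theta(a,b')-\theta(b,a')+\theta(a,a').$$

We also use this notation when $a=b$ or $a'=b'$, where it gives zero. Labels $a,b$ are *twins* if $\Delta_\theta(ab,\cdot)=0$ for all $\theta\in\Gamma$.

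**Definition 2.2.** The set $\Gamma$ is *submodular* if the labels can be ordered so that $\Delta_\theta(ab,a'b')\le0$ for all $\theta\in\Gamma$, $a<b$ and $a'<b'$. It is *thin* if, for some such order, also

$$\Delta_\theta(ab,a'b')=\Delta_\theta(bc,b'c')\tag{2}$$

for all $\theta\in\Gamma$ and all $a<b<c$, $a'<b'<c'$ in which $b$ is not a twin of $a$ or $c$, and $b'$ is not a twin of $a'$ or $c'$.

Every submodular set on two labels is thin. The interactions $|i-j|$ and $(i-j)^2$ are thin on three labels, and submodular but not thin on four or more. The Potts interaction on at least three labels is not submodular.

### 2.4 The Classification

**Theorem 2.3.**

(a) If $\Gamma$ is thin, every strictly improving substitution in $\mathcal P^{2,y}$ is strictly relaxed-improving. The polynomial algorithm of [1] therefore returns $p^*$.

(b) If $\Gamma$ is submodular but not thin, $\mathrm{Elim}(\Gamma)$ is coNP-complete.

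(c) If $\Gamma$ is not submodular, $\mathrm{Elim}(\Gamma)$ is $\mathrm{P}^{\mathrm{NP}}$-complete under randomized many-one reductions with exponentially small error. Hardness holds for models with exactly two optimal labelings, both given, one of which is $y$.

To interpret this, let an *inference call* take any pairwise model with costs in unary. It returns the minimum energy and the labels that occur in optimal labelings. This is the subroutine of [1, Algorithm 1] without relaxation. A *round* consists of polynomially many parallel calls, and polynomial time is allowed between rounds.

**Corollary 2.4.** If $\Gamma$ is submodular, $p^*$ can be computed in one round. Otherwise the following hold.

1. If $p^*$ can be computed in $N^{o(1)}$ rounds on inputs of size $N$, then every language in $\mathrm{P}^{\mathrm{NP}}$ has a bounded-error polynomial-time algorithm with $N^{o(1)}$ rounds of NP queries.
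2. Neither "eliminated" nor "kept" has polynomially checkable certificates, unless the polynomial hierarchy collapses.

*Proof.* An NP query reduces to an inference call. Conversely, a call is answered by the polynomially many parallel queries "is there a labeling with $x_v=i$ and energy at most $k$?". This gives the first claim and item 1.

The error of our reduction is small enough that one random string works for all inputs of a given length. Certificates for either answer would thus give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which collapses the hierarchy [12]. ∎

### 2.5 Work Outline

The upper bounds are in §3, and part (a) is in §4. In §5 we build binary energies that detect satisfiability and its negation, and in §6 we chain them together. In §7 we transfer the hardness to an arbitrary $\Gamma$. Longer proofs are in the Appendix.

## 3 Pruning with Witnesses

A *crossover* of $x$ and $p(x)$ is a labeling $x'$ with $x'_v\in\{x_v,p(x)_v\}$ for all $v$. Call $x$ a *witness* against $p$ if $p(x)\ne x$ and no crossover has lower energy than $x$. The next lemma is the unrelaxed form of the pruning argument of [1].

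**Lemma 3.1.** A substitution $p$ has a witness if and only if it is not strictly improving. If $x$ is a witness against $p$ and $q\le p$ is strictly improving, then $q(x)=x$.

*Proof.* A witness has $D_p(x)\le0$. Conversely, let $p(x)\ne x$ and $D_p(x)\le0$. If $x$ is not a witness, an optimal crossover $x'$ satisfies $E_f(x')<E_f(p(x))$. Then $x'\neq p(x)=p(x')$, so $x'$ is a witness.

Finally, $q(x)$ is a crossover. If it differed from $x$, it would have lower energy. ∎

Start with all labels other than those of $y$ eliminated. While a witness exists, remove its labels from the sets $\mathcal Y_v$. By Lemma 3.1, the current substitution always dominates every strictly improving one. Each step removes a label, so the process ends with the maximum $p^*$ after at most as many steps as there are labels.

**Proposition 3.2.** $\mathrm{Elim}(\Gamma)\in\mathrm{P}^{\mathrm{NP}}$ for every $\Gamma$. If $\Gamma$ is submodular, $\mathrm{Elim}(\Gamma)\in\mathrm{coNP}$.

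*Proof.* Witnesses can be found with an NP oracle. For submodular $\Gamma$, an optimal crossover is found by a minimum cut [13]. A sequence of witnesses is then a polynomially checkable certificate that a label is kept. ∎

The coNP bound also holds for metric interactions with a *constant* test labeling, because a crossover is then an expansion move [14]. For the Potts model, the additional hardness in Theorem 2.3(c) thus comes from allowing a general test labeling.

## 4 Exactness of the Relaxed Verification

Moving unary functions between edges and nodes, and subtracting a constant, changes neither $D_p(x)$ nor $D_p(\mu)$. We may therefore use the *normal form*

$$f_v(y_v)=0,\qquad f_{uv}(i,j)=\lambda_{uv}\,\Delta_{\theta_{uv}}(y_ui,\;y_vj).\tag{3}$$

In this form, $D_p(x)$ is the sum of those terms of $E_f(x)$ that involve an eliminated label.

Let $h_u,h_v$ be kept labels and $i,j$ eliminated ones. The edge term of $D_p$ vanishes at $(h_u,h_v)$, so its mixed difference on the moves $h_ui$ and $h_vj$ is

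$$\begin{aligned}\kappa_{uv}(i,j)&=f_{uv}(i,j)-f_{uv}(i,h_v)-f_{uv}(h_u,j)\\&=\lambda_{uv}\big[\Delta_{\theta_{uv}}(h_ui,\;h_vj)-\Delta_{\theta_{uv}}(y_uh_u,\;y_vh_v)\big].\end{aligned}\tag{4}$$

Because of the second term, the verification problem of a submodular energy need not be submodular. Condition (2) is what makes this harmless.

**Proposition 4.1.** If $\Gamma$ is thin and $p\in\mathcal P^{2,y}$ is strictly improving, then $p$ is strictly relaxed-improving.

This is Theorem 2.3(a).

## 5 Satisfiability and Its Negation

### 5.1 Closed Sets

A *binary energy* is a multilinear polynomial $E$ of degree at most two in 0/1 variables, with integer coefficients and no constant term. We identify a labeling with its set of ones and take $y=\varnothing$. The substitution that keeps label 1 on a set $F$ is then $x\mapsto x\cap F$. Call $F$ *closed* if this substitution is strictly improving:

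$$E(x)>E(x\cap F)\qquad\text{for all }x\not\subseteq F.\tag{5}$$

By §3 there is a least closed set, the *remainder* $R(E)$. We write $\|E\|$ for the sum of the absolute values of the coefficients. It bounds $|E(x)-E(x\cap F)|$.

The idea behind negation is as follows. A large set of energy zero is a witness unless it has a subset of negative energy, and we make such subsets encode solutions. The difficulty is to make pruning *stop* at an encoded solution. In (5), any part of that solution is available free of charge, and this must not make a slightly wrong solution profitable.

### 5.2 The Fingerprint Energy

A *choice problem* has $n\ge2$ positions, each with at most four *options*, and a symmetric conflict relation on options. Different options of one position conflict. A *solution* is a conflict-free choice of one option per position.

A Boolean circuit gives a choice problem whose solutions correspond bijectively to its satisfying assignments. The positions are the inputs and gates. The options are input values and truth-table rows, with the output restricted to 1. Two options conflict if they disagree on a wire.

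Let $c=n^4+1$ and let $Q$ be a prime with $cn<Q\le2cn$. Give the options of each position distinct values $\mathrm{val}(o)\in\mathbb F_Q$. We use three kinds of variables.

- The **options**.
- The **states** $(\pi,\sigma,i,s)$, where $\pi,\sigma,s\in\mathbb F_Q$ and $1\le i<n$.
- The **arcs** $(\pi,\sigma,s,o)$, where $\pi,\sigma,s\in\mathbb F_Q$ and $o$ is an option, say of position $i$. Writing $s'=s+\mathrm{val}(o)\pi^i$, we admit only $s=0$ if $i=1$, and only $s'=\sigma$ if $i=n$.

An arc *requires* its option, the state $(\pi,\sigma,i-1,s)$ if $i>1$, and the state $(\pi,\sigma,i,s')$ if $i<n$. Two distinct arcs *clash* if their options conflict, or if they have the same $\pi$ and the same position.

For a set $B$ of *blocked* options, define the binary energy

$$H_B(x)=c\cdot\#\text{options}+(n+1)\cdot\#\text{states}-n\cdot\#\text{arcs}+M\big(\mathrm{viol}(x)+|x\cap B|\big).\tag{6}$$

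All counts refer to $x$. The term $\mathrm{viol}(x)$ counts the clashing pairs in $x$ and the unmet requirements of arcs in $x$. The constant $M$ is one more than $n$ times the total number of arcs. The number of variables and the coefficients are polynomial in $n$.

The *trace* of a solution $o_1,\dots,o_n$ consists of its options and one path for each $\pi\in\mathbb F_Q$. The path has $\sigma=\sum_i\mathrm{val}(o_i)\pi^i$, and its $n$ arcs and $n-1$ states follow the partial sums. If the solution avoids $B$, its trace $C$ has energy

$$H_B(C)=cn+Q\big((n+1)(n-1)-n^2\big)=cn-Q<0.\tag{7}$$

**Lemma 5.1 (Fingerprints).** Let $C$ be empty or the trace of a solution avoiding $B$. If $x\not\subseteq C$ and $H_B(x)\le H_B(x\cap C)$, then $x$ contains the options of a solution that avoids $B$ and whose trace is not $C$.

**Corollary 5.2.** Consider the solutions that avoid $B$.

1. If there are none, $R(H_B)=\varnothing$.
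2. If there is exactly one, its trace is closed.
3. If there is at least one, $R(H_B)$ contains an option of every position.

*Proof.* Items 1 and 2 are immediate. For item 3, let $C$ be the trace of such a solution and put $x=C\cap R(H_B)$. Then $H_B(x)\le H_B(C)<0$. Apply Lemma 5.1 to $x$ and the empty set. ∎

### 5.3 Negation

Let $U$ be the set of variables of $H_B$ and put $\eta=H_B(U)$. This number depends on $B$ only through $|B|$. With a new variable $\omega$, define

$$G_B(x)=H_B(x\cap U)+x_\omega\big((|\eta|+1)\,|U\setminus x|-\eta\big).\tag{8}$$

**Lemma 5.3.** If no solution avoids $B$, then $\omega\in R(G_B)$. If exactly one does, then $\omega\notin R(G_B)$.

*Proof.* The full set $U\cup\{\omega\}$ has energy zero. On every other set containing $\omega$, the second term of (8) is positive.

If there is no solution, $H_B$ is positive on nonempty sets. Hence $G_B$ is nonnegative, the full set is a witness, and it lies in $R(G_B)$.

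Suppose there is exactly one solution, with trace $C$. Then $C$ satisfies (5) for $G_B$: for the full set by (7), and for all other sets by Corollary 5.2. ∎

## 6 Sequential Composition

We use two published results.

**Krentel [9].** For a CNF formula $\Phi$ in $m$ variables, define $a_1,\dots,a_m$ in turn: $a_t=1$ if some satisfying assignment begins with $a_1\cdots a_{t-1}1$, and $a_t=0$ otherwise. Deciding whether $a_m=1$ is $\mathrm{P}^{\mathrm{NP}}$-complete.

**Valiant and Vazirani [10].** One can sample in polynomial time a circuit $\chi$ on $m$ inputs with the following property. For each nonempty $S\subseteq\{0,1\}^m$, with probability at least $1/(8m)$ exactly one element of $S$ satisfies $\chi$.

Let $L=8m(|\Phi|+m+1)$. For each *stage* $t\le m$ and each $b\in\{0,1\}$, create a *flag* variable $z_{t,b}$ and $L$ *gadgets*. All gadgets have disjoint variables. In the choice problems of stage $t$, input $t$ has only the option 1.

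- A gadget of $z_{t,1}$ is the energy (6) for $\Phi$. Its *output* is the option of input $t$.
- A gadget of $z_{t,0}$ is the energy (8) for $\Phi\wedge\chi$, with an independent sample $\chi$ and with $|B|=t-1$. Its *output* is $\omega$.

In a gadget of stage $t$, the option "input $j$ equals $b$" with $j<t$ is *guarded* by the flag $z_{j,b}$. The whole energy is

$$E=E_1+WE_2+W'E_3,\qquad W=\|E_1\|+1,\quad W'=\|E_1+WE_2\|+1,\tag{9}$$

with the following parts.

- $E_1$ is the sum of the gadget energies. In each, $|x\cap B|$ is replaced by the number of its guarded options in $x$ whose flag is not in $x$.
- $E_2$ counts the pairs formed by a flag in $x$ and one of its outputs not in $x$.
- $E_3$ counts the pairs of variables in $x$ that belong to different gadgets.

The term $E_3$ prevents a later stage from paying for an error in an earlier one. This is why the weights need not grow from stage to stage.

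**Theorem 6.1.** The energy (9) has polynomial size and polynomially bounded coefficients. With probability greater than $1-2^{-|\Phi|-1}$, the flags in $R(E)$ are exactly $z_{1,a_1},\dots,z_{m,a_m}$.

The next lemma shows that knowing the optimal labelings does not help.

**Lemma 6.2.** Let $E$ be a binary energy on $V$, let $A>\|E\|$, and let $\alpha,\beta$ be new variables. The energy

$$E^*(x)=E(x\cap V)+A\,|x\cap V|\,(1-x_\alpha+x_\beta)+A\,(x_\alpha-x_\beta)^2$$

has exactly the minimizers $\varnothing$ and $\{\alpha,\beta\}$, and $R(E^*)=R(E)\cup\{\alpha,\beta\}$.

*Proof.* These two sets have energy zero. On every other set the added terms contribute at least $A$. This determines the minimizers, so every closed set $F$ of $E^*$ contains $\alpha$ and $\beta$.

For $x\subseteq V$ we have $E^*(x\cup\{\alpha\})=E(x)+A$, so $F\cap V$ is closed for $E$. Conversely, $R(E)\cup\{\alpha,\beta\}$ is closed for $E^*$, because the added terms are nondecreasing in $x\cap V$. ∎

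With two labels and an optimal $y$, every strictly improving node-wise substitution lies in $\mathcal P^{2,y}$. So the test labeling can be dropped from the statement.

**Corollary 6.3.** Deciding whether a variable belongs to the largest strong autarky of a quadratic pseudo-Boolean function is $\mathrm{P}^{\mathrm{NP}}$-complete under randomized reductions, even for polynomially bounded coefficients.

## 7 Reduction to Given Interactions

The usual gadgets for energy minimization preserve minima, but they need not preserve remainders. A kept auxiliary variable is set by the adversary in (5), rather than minimized out. We therefore need a different transformation.

**Lemma 7.1 (Splitting).** Fix $\ell_1,\ell_2\ge1$. From a binary energy $E$ one can construct a binary energy $E'$, with polynomial growth in size and coefficients, such that:

1. $E'$ has two copies $u',u''$ of each variable $u$ of $E$. Each positive coupling joins some $u'$ to some $v''$.
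2. The negative couplings form paths with private inner variables. Each path starts at a *root* variable and either has length $\ell_1$ and ends at some $u'$, or has length $\ell_2$ and ends at some $u''$.
3. $u\in R(E)$ if and only if $u'\in R(E')$. If $R(E)=\varnothing$, then $R(E')=\varnothing$.
4. An explicit map that takes $\varnothing$ to $\varnothing$ gives a bijection between the minimizers of $E$ and those of $E'$.

To realize $E'$, we use the *attraction graph* of $\Gamma$ (cf. [8]). Its vertices are the moves, and $\tau,\tau'$ are adjacent if $\Delta_\theta(\tau,\tau')<0$ for some $\theta\in\Gamma$. Write $\bar\tau$ for the reverse of a move $\tau$. The following fact is essentially in [8], and we include a short proof.

**Lemma 7.2.** If $\Gamma$ is not submodular, some move is connected to its reverse.

*Proof.* Suppose that no move is. Reversal is an automorphism of the graph, so it pairs up the components. Choose one component from each pair and call its moves *upward*. Any two upward moves satisfy $\Delta_\theta(\tau,\tau')\le0$, since otherwise $\tau$ would be adjacent to $\bar\tau'$. Put

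$$\psi(a)=\sum_{\theta\in\Gamma}\ \sum_{a'b'\text{ upward}}\big(\theta(a,a')-\theta(a,b')\big).$$

For an upward move $ab$ we get $\psi(b)\ge\psi(a)$, with equality only if $a,b$ are twins. Sort the labels by $\psi$. Every increasing move is then upward or joins twins, so $\Gamma$ is submodular. ∎

If $\Gamma$ is not submodular, the walk from Lemma 7.2 supplies both signs of coupling needed in $E'$. If $\Gamma$ is submodular but not thin, the positive couplings come from (4). The Appendix gives the details and completes the proof of Theorem 2.3.

## 8 Conclusions and Outlook

For thin interactions the relaxed method of [1] is exact. For all others no polynomial method is, unless $\mathrm P=\mathrm{NP}$. Whenever inference is NP-hard, exact maximum persistency captures adaptive computation with an NP oracle, whereas inference with small costs needs only one round of queries.

Two limitations remain. We do not know whether Theorem 2.3(c) holds under deterministic reductions, because our negation needs a unique solution. Our hard models also have large degree, so the classification on grids is open.

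## Appendix: Proofs

### Exactness for Thin Interactions

*Proof of Proposition 4.1.* Use the normal form (3) and write $D=D_p$. Each inequality in the first three steps holds separately for every node and edge term. It therefore extends to $\mu\in\Lambda$, with the node-wise maps acting on the marginals.

**Step 1: one direction at a time.** An edge term is nonnegative if one label is above $y$ and the other is below. Hence

$$D(x)\ge D(x\vee y)+D(x\wedge y).$$

By symmetry, it suffices to treat $\mu$ supported on labels $\ge y$. We show that $D(\mu)\ge0$, with strict inequality if $\mu$ has mass on an eliminated label.

**Step 2: raising the kept labels.** Let $h_u$ be the highest kept label at $u$. On labels $\ge y$, the edge terms are nonpositive and nonincreasing in each argument. So replacing each kept label by $h_u$ does not increase $D$. We may assume that $h_u$ is the only kept label used at $u$.

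**Step 3: low labels.** Call an eliminated label $i>y_u$ *low* if $i<h_u$ or $i$ is a twin of $h_u$, and *high* otherwise. For low $i$ and $j\ge y_v$ we have $f_{uv}(i,j)\ge f_{uv}(h_u,j)$ and $f_{uv}(i,h_v)\le0$. By (4), $\kappa_{uv}(i,j)\ge0$.

Let $\tilde x$ be $x$ with all low labels reset to $h$, and let $h[u\leftarrow i]$ be $h$ with the label at $u$ changed to $i$. Then

$$D(x)\ge D(\tilde x)+\sum_{u:\ x_u\text{ low}}D\big(h[u\leftarrow x_u]\big).$$

Each term of the last sum is positive, because $p$ is strictly improving. It remains to treat $\mu$ supported on $h$ and the high labels.

**Step 4: high labels.** Let $i,j$ be high. If $y_u,h_u$ are equal or twins, or $y_v,h_v$ are, the second mixed difference in (4) vanishes and $\kappa_{uv}(i,j)\le0$. Otherwise $\kappa_{uv}(i,j)=0$ by (2). Mixed differences that do not involve the entry $(h_u,h_v)$ are those of $f_{uv}$. So every edge term of $D$ is submodular on the remaining labels.

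Round $\mu$ by taking the same uniformly random quantile at every node. Among couplings with given marginals, this monotone coupling minimizes the expectation of a submodular function [15]. Hence $D(\mu)\ge\mathbb E\,D(x)\ge0$. The last inequality is strict if $\mu$ has mass on a high label. ∎

### Proofs for the Binary Construction

*Proof of Lemma 5.1.* Let $S=x\setminus C$. The set $C$ has no clashes and no blocked options, and it contains everything its arcs require. So the penalty in $H_B(x)-H_B(x\cap C)$ is $M$ times the total number of clashes in $x$, blocked options in $x$, and unmet requirements of arcs in $S$. By the choice of $M$, this number is zero. Consequently

$$c\cdot\#\text{options}(S)+(n+1)\cdot\#\text{states}(S)-n\cdot\#\text{arcs}(S)\le0.\tag{10}$$

Moreover, $S$ has at most one arc for each $\pi$ and position. All arcs of $S$ at position $i$ carry the same option $o_i\in x\setminus B$.

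Group the arcs of $S$ into *segments*: maximal sequences in which consecutive arcs share a state of $S$. A segment has a single pair $(\pi,\sigma)$ and occupies an interval of positions. Each of its two ends is a state of $S$, a state of $C$, or a terminal (before position 1 or after position $n$). Call the segment *anchored* if neither end is a state of $S$.

No state of $S$ touches two segments, so we can charge each segment with the states of $S$ that it touches. A segment of $\ell$ arcs contributes to (10)

- at least $(n+1)\ell-n\ell>0$ if it is not anchored;
- exactly $(n+1)(\ell-1)-n\ell\ge-n$ if it is anchored.

Options and the remaining states contribute positively. Since $S\ne\varnothing$, an anchored segment exists.

If some segment has length $n$, then $o_1,\dots,o_n$ is a solution avoiding $B$. Its trace contains this segment and so differs from $C$, as claimed.

Suppose that no segment has length $n$. Then every anchored segment has an end in $C$. So $C$ is the trace of a solution $o^*$, and the segment has the same $\sigma$ as the path of $C$ for its $\pi$. Both ends of the segment, terminal or not, therefore carry the partial sums of $o^*$. If the segment occupies the positions $a,\dots,b$, this gives

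$$\sum_{i=a}^{b}\big(\mathrm{val}(o_i)-\mathrm{val}(o_i^*)\big)\pi^i=0.\tag{11}$$

Some $o_i$ in this interval differs from $o_i^*$, since otherwise the segment would lie in $C$. This option belongs to $S$.

The left side of (11) is thus a nonzero polynomial in $\pi$ of degree at most $n$, and its coefficients depend only on the interval. There are at most $n^2$ intervals, hence at most $n^3$ anchored segments. The left side of (10) is then at least $c-n^4=1$, a contradiction. ∎

*Proof of Theorem 6.1.* The size bounds are clear. Call the flags $z_{t,a_t}$ *true* and the others *false*. For a gadget $\gamma$ of stage $t$, let $B$ consist of its $t-1$ options guarded by false flags. Let $K_\gamma$ be its energy $H_B$ or $G_B$, let $U_\gamma$ be its set of variables, and put $R_\gamma=R(K_\gamma)$.

The solutions of $\gamma$ that avoid $B$ correspond to the satisfying assignments of its circuit that begin with $a_1\cdots a_{t-1}1$. If $a_t=0$, no gadget of stage $t$ has such a solution. If $a_t=1$, every gadget of $z_{t,1}$ has one, and some gadget of $z_{t,0}$ has exactly one, except with probability at most $e^{-L/(8m)}$. The total failure probability is below $2^{-|\Phi|-1}$.

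Assume that no failure occurs. By Corollary 5.2 and Lemma 5.3,

$$\text{a flag is true}\iff\text{each of its gadgets }\gamma\text{ has its output in }R_\gamma.\tag{12}$$

Let $F$ consist of the true flags and all the sets $R_\gamma$. We show that $F=R(E)$.

**$F$ is closed.** Let $S=x\setminus F$ be nonempty, and put $\delta_k=E_k(x)-E_k(x\cap F)$. Clearly $\delta_3\ge0$. By (12), the terms of true flags cancel in $\delta_2$. So $\delta_2\ge0$ counts the missing outputs of the false flags in $x$. There are three cases.

1. *$\delta_3\ge1$.* Then $E(x)>E(x\cap F)$ by the choice of $W'$.
2. *$\delta_3=0$ and $S$ contains a flag.* This flag is false, so one of its outputs is outside $F$. If all of its $L\ge2$ outputs were in $x$, we would have $\delta_3\ge1$. Hence $\delta_2\ge1$, and $E(x)>E(x\cap F)$ by the choice of $W$.
3. *$\delta_3=0$ and $S$ contains no flag.* Then $S\subseteq U_\gamma$ for a single gadget $\gamma$. All flags in $x$ are true, so every blocked option in $S$ pays its penalty. The penalties of options outside $S$ cancel. Therefore $\delta_1\ge K_\gamma(x\cap U_\gamma)-K_\gamma(x\cap R_\gamma)>0$.

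**Every closed set $F'$ contains $F$.** Suppose by induction that $F'$ contains the set $Z$ of true flags of the stages before $t$. For a gadget $\gamma$ of stage $t$ and $x\subseteq U_\gamma$,

$$E(Z\cup x)=E(Z)+K_\gamma(x).$$

So $F'\cap U_\gamma$ is closed for $K_\gamma$ and contains $R_\gamma$. By (12), $F'$ contains the set $O$ of outputs of $z=z_{t,a_t}$. Since $E(O\cup\{z\})=E(O)$, it also contains $z$. ∎

### Proofs of the Reduction

*Proof of Lemma 7.1.* For a sufficiently large integer $A>0$, write

$$E(x)=2A|x|+\sum b_{uv}\,x_ux_v-\sum_Tg_T\,[T\subseteq x].$$

Here all $b_{uv}$ and $g_T$ are positive, and each $T$ has one or two elements.

For each $T$, create a root $r_T$ with the paths of item 2 to $u'$ and $u''$ for every $u\in T$. The root and its $k_T$ inner variables form the *block* of $T$. Direct the paths away from the root and set

$$J_T(x)=\#\{\text{inner variables of the block in }x\}-(g_T+k_T)\,x_{r_T}+(g_T+k_T+1)\sum_{s\to s'}x_s(1-x_{s'}).$$

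Then $J_T=0$ if $x$ misses the block, and $J_T=-g_T$ if $x$ contains the block and both copies of each $u\in T$. In all other cases $J_T>0$. Define

$$E'(x)=A\sum_u(x_{u'}+x_{u''})+\sum b_{uv}\,x_{u'}x_{v''}+\sum_TJ_T(x).$$

Items 1 and 2 hold by construction.

Let $\mathrm{on}(x)$ be the set of $u$ with both copies in $x$. Let $\mathrm{lift}(X)$ consist of both copies of each $u\in X$ and the blocks of all $T\subseteq X$. Comparing term by term gives $E'(x)\ge E(\mathrm{on}(x))$, with equality exactly when $x$ is a lift. This proves item 4.

Let $F$ be closed for $E$, and let $x\not\subseteq\mathrm{lift}(F)$. Each unary term, positive coupling and $J_T$ either has all its variables in $\mathrm{lift}(F)$, or vanishes on $x\cap\mathrm{lift}(F)$. Applying the same comparison to the terms of the second kind gives

$$E'(x)-E'(x\cap\mathrm{lift}(F))\ge E(\mathrm{on}(x))-E(\mathrm{on}(x)\cap F).$$

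If $\mathrm{on}(x)\not\subseteq F$, the right side is positive. Otherwise all terms of the second kind are nonnegative at $x$, and any variable of $x\setminus\mathrm{lift}(F)$ makes one of them positive. So $\mathrm{lift}(F)$ is closed, and $R(E')\subseteq\mathrm{lift}(R(E))$.

Conversely, let $F'$ be closed for $E'$ and let $X\not\subseteq\mathrm{on}(F')$. Then

$$E(X)=E'(\mathrm{lift}(X))>E'(\mathrm{lift}(X)\cap F')\ge E(X\cap\mathrm{on}(F')).$$

So $\mathrm{on}(F')$ is closed, and $R(E)\subseteq\mathrm{on}(R(E'))$. The two inclusions give item 3. ∎

*Proof of Theorem 2.3(b) and (c).* Membership is Proposition 3.2. Both hardness proofs use the following realization of a split energy $E'$.

**The model.** Each variable $s$ becomes a node with a *type* $(y_s,h_s,i_s)$, a triple of labels in which $h_s=y_s$ is allowed. The types will be chosen so that, on every edge, some $\theta\in\Gamma$ gives the bracket in (4) the sign of the coupling of $E'$. After scaling $E'$ by a constant that depends only on $\Gamma$, we can choose integer weights that make (4) equal to that coupling.

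Use the normal form (3) with $f_s(y_s)=f_s(h_s)=0$. For a set $X$ of variables, let $x^X$ be the labeling with $i_s$ on $X$ and $h_s$ elsewhere. Let $p_F$ keep all $y_s$ and $h_s$, keep $i_s$ for $s\in F$, and eliminate everything else. By (4), $D_{p_\varnothing}(x^X)$ has the same quadratic part as $E'(X)$. Choose the costs $f_s(i_s)$ so that

$$D_{p_\varnothing}(x^X)=E'(X).\tag{13}$$

Give each label outside its node's type a unary cost exceeding twice the sum of the absolute values of all the costs chosen so far. A labeling that uses such a label is not optimal, and every $p_F$ strictly improves it.

**Part (c).** By Lemma 7.2, some move $\tau$ is connected to $\bar\tau$. Let $\rho$ be a neighbor of $\tau$, with $\Delta_\theta(\tau,\rho)<0$. Then $\Delta_\theta(\tau,\bar\rho)>0$. Since $\bar\rho$ is a neighbor of $\bar\tau$, there is a walk from $\rho$ to $\bar\rho$. Let $\ell_2$ be its length and let $\ell_1=1$.

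Apply Lemma 6.2 and then Lemma 7.1 to the energy (9). Put $h_s=y_s$ for all $s$. Take the move $y_si_s$ to be $\tau$ at each $u'$, $\bar\rho$ at each $u''$, and $\rho$ at each root. The inner variables follow the walk. All couplings then have the required signs.

Now $E_f(x^X)=E'(X)$. A substitution that keeps $i_s$ exactly for $s\in F$ maps $x^X$ to $x^{X\cap F}$. If it is strictly improving, $F$ is closed. If $F$ is closed, $p_F$ is strictly improving. So $p^*$ keeps $i_s$ exactly for $s\in R(E')$.

By Theorem 6.1, except with exponentially small probability, $p^*$ eliminates $i_s$ at $s=z'_{m,0}$ if and only if $a_m=1$. The claim about optimal labelings follows from Lemma 6.2 and item 4 of Lemma 7.1.

**Part (b).** Fix a submodular order and two triples that violate (2). After reversing the order if necessary,

$$\Delta_\theta(bc,b'c')>\Delta_\theta(ab,a'b').$$

Let $\ell_1=\ell_2=1$. Give each $u'$ the type $(a,b,c)$ and each $u''$ the type $(a',b',c')$, so that (4) is positive between them. Give each root the type $(\bot,\bot,\top)$, where $\bot$ and $\top$ are the lowest and highest labels. Since $b,c$ are not twins, submodularity gives $\Delta_{\theta'}(\bot\top,bc)<0$ for some $\theta'\in\Gamma$. The same holds for $b'c'$. All couplings again have the required signs.

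Take a choice problem in which some position has a single option $o$. Deciding whether it has a solution is NP-complete. Let $E'$ be the splitting of its energy $H_\varnothing$.

Suppose there is no solution. Then $R(E')=\varnothing$, so (13) is positive for all $X\ne\varnothing$. Raising labels from $y_s$ to $h_s$ does not increase $D_{p_\varnothing}$. Hence $p_\varnothing$ is strictly improving, and $p^*$ eliminates $i_{o'}$.

Suppose there is a solution. The substitution $p^*$ keeps every $h_s$, because changing $y$ to $h_s$ at the single node $s$ leaves the energy unchanged. Let $F$ be the set of nodes at which it keeps $i_s$. The terms of $E_f(x^X)$ that involve $X$ sum to $E'(X)$, and they fall into two groups.

- Those that involve $X\setminus F$ sum to $D_{p^*}(x^X)$.
- The others sum to at least $E'(X\cap F)$. Indeed, by (13), $E'(X\cap F)$ consists of these same terms together with nonpositive terms on the edges between $X\cap F$ and $X\setminus F$.

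Therefore $E'(X)-E'(X\cap F)\ge D_{p^*}(x^X)>0$ for all $X\not\subseteq F$, so $F$ is closed. By Corollary 5.2 and Lemma 7.1, $o'\in F$.

Thus $p^*$ eliminates $i_{o'}$ exactly when there is no solution, which proves coNP-hardness. ∎
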